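# A Short Proof of the Bias Bound for One-Bit Extraction from Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, Karavasilis and Zhang derandomize online algorithms with a process, COMBINE, that outputs a bit as soon as two different items have arrived. Their main theorem treats the input as a sample from an infinite population with at least two item types. It states that the bit equals 1 with probability in $(\frac12,\,2-\sqrt2]$. We give a short, self-contained proof. The bit is 0 exactly on the intersection of two events that cover the sample space, and the bound $2-\sqrt2$ then follows from the inequality of arithmetic and geometric means.

The argument also leads to two refinements. For an infinite population, the exact worst case is $\frac7{12}$. For a uniformly random ordering of $N$ items, not all identical, the probability lies in $[\frac12,\,\frac7{12}+\frac3{2N}]$, and so is below $2-\sqrt2$ whenever $N\ge612$.

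**Keywords and phrases:** online algorithms, random-order model, random bit extraction, derandomization

## 1 Introduction

An online algorithm can benefit from chance in two ways. It may toss coins while an adversary orders the input. Or it may be deterministic and receive the adversary's items in uniformly random order, as in the random-order model (ROM). One would like to know when the second kind of randomness can replace the first.

Borodin, Karavasilis and Zhang [2] study this question for algorithms that toss a single coin. A run of identical items can often be handled without the coin, so the toss can wait until a different item appears. At that moment their process COMBINE supplies a bit $b$. Their central result [2, Theorem 4], also stated by Borodin and Karavasilis [1], bounds the bias of $b$ by $2-\sqrt2$. The constants in their knapsack, interval selection and scheduling results are derived from this bound.

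### 1.1 Our Results

Our main contribution is a simpler proof of this theorem, for the same process and in the same infinite-population model (Theorem 1).

The proof in [2], which is the only earlier argument we know, splits into cases according to whether the first two items agree. One case needs a lemma proved by double summation over the item types. The other needs a geometric series. The two contributions are then recombined into a rational function, which has to be maximized.

We replace the case split by the identity
$$b=2-\mathbf 1_A-\mathbf 1_B,$$
where $A$ and $B$ are events whose probabilities can be read off directly. They are $\mathbb E[1/u]$ and $\mathbb E[u/2]$ for the same random variable $u$. The product of $1/u$ and $u/2$ is $\frac12$, which explains the constant $\sqrt2$. The proof uses no auxiliary lemma, series or calculus.

Sections 4 and 5 sharpen the theorem, and neither is needed for its proof. Table 1 summarizes the bounds, with those that we believe to be new in bold.

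| Input (at least two types) | Bound on $\Pr[b=1]$ | Reference |
|---|---|---|
| Infinite population | in $(\frac12,\,2-\sqrt2]$, where $2-\sqrt2\approx0.5858$ | [2]; new proof in Theorem 1 |
| Infinite population | **maximum exactly 7/12 ≈ 0.5833** | Theorem 2 |
| Random order of $N$ items | **in [1/2, 7/12 + 3/(2N)]** | Theorem 3 |

*Table 1. The bias of COMBINE.*

All three results concern the distribution of the bit. We do not revisit the competitive analyses in [2].

## 2 Preliminaries

Items belong to a totally ordered set, such as real vectors in lexicographic order. Identical items are said to have the same *type*. We write $I_1,I_2,\dots$ for the items in order of arrival, and we consider two input models.

- In the *infinite-population model*, there are $d\ge2$ types with positive frequencies $p_1,\dots,p_d$ summing to 1. The items are independent draws from this distribution. This is the model in which [2] analyzes COMBINE.
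- In the *finite ROM*, a multiset of $N$ items, not all identical, arrives in uniformly random order. A type with $m$ copies has frequency $m/N$.

In both models the index
$$T=\min\{k: I_k\ne I_1\}$$
is finite with probability 1. Following [2], a bit $b$ has *bias* $\beta$ if $\Pr[b=1]\in[\frac12,\beta]$.

## 3 Randomness Extraction

COMBINE is built from two simpler processes. One reports the parity of $T$, and the other compares the first two items. The comparison is used unless it ends in a tie.

> **Algorithm 1** COMBINE [2]
>
> Wait for the first item $I_T$ that differs from $I_1$.
>
> - If $T=2$, return 1 if $I_2<I_1$, and 0 otherwise.
> - If $T\ge3$, return 1 if $T$ is odd, and 0 otherwise.

This is the parity convention used in the proof of [2, Theorem 4]. The pseudocode for the parity process in [2] returns 1 on even indices instead. The two outputs are equally likely when $T=2$, so that convention merely exchanges $\Pr[b=0]$ and $\Pr[b=1]$.

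**Theorem 1** (Borodin, Karavasilis and Zhang [2]). *In the infinite-population model with at least two types, the bit returned by COMBINE satisfies*
$$\tfrac12<\Pr[b=1]\le2-\sqrt2 .$$

**Proof.** Let $A$ be the event that $T$ is even, and $B$ the event that $I_1\le I_2$. The output is 0 exactly when both hold. At least one always holds, because $I_2<I_1$ forces $T=2$. Hence
$$b=2-\mathbf 1_A-\mathbf 1_B. \tag{1}$$

Let the random variable $\alpha\in(0,1)$ be the frequency of the type of $I_1$, and put $u=1+\alpha$. By the symmetry between the first two items,
$$\Pr[B]=\tfrac12\bigl(1+\Pr[I_1=I_2]\bigr)=\mathbb E[u/2]. \tag{2}$$

Next, $T$ is odd exactly when $I_2=I_1$ and $A$ holds for the sequence $I_1,I_3,I_4,\dots$. This sequence is distributed like the original one and is independent of $I_2$. So $1-\Pr[A\mid I_1]=\alpha\Pr[A\mid I_1]$, that is, $\Pr[A\mid I_1]=1/u$. Taking expectations in (1) gives
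$$\Pr[b=1]=2-\mathbb E\Bigl[\frac1u+\frac u2\Bigr]. \tag{3}$$

The quantity in brackets is at least $\sqrt2$ by the inequality of arithmetic and geometric means. It is less than $\frac32$ because $(u-1)(u-2)<0$. ∎

The idea of conditioning on the first item comes from [2], and (3) is the average over $I_1$ of the expression $\frac{1-\alpha}2+\frac\alpha{1+\alpha}$ found there. The averaging matters, because the comparison need not be fair once $I_1$ is fixed. For example, $I_1$ might have the smallest type. For this reason we apply the symmetry in (2) without conditioning.

That symmetry is the one behind von Neumann's method for tossing a biased coin fairly [6], and the computation of $\Pr[A\mid I_1]$ is a standard first-step argument. Hoeffding and Simons [3] and Stout and Warren [5] developed more efficient versions of von Neumann's method. These procedures return an exactly fair bit, but unlike COMBINE they are not required to stop at time $T$.

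## 4 The Exact Bias of COMBINE

Equality in Theorem 1 would require every type to have frequency $\sqrt2-1$. This is impossible, since the frequencies sum to 1. We find the true worst case by applying a standard smoothing argument (see, e.g., [4]) to (3).

**Theorem 2.** *In the infinite-population model with at least two types, $\Pr[b=1]\le\frac7{12}$. Equality holds for two or three equally frequent types.*

**Proof.** By (3), $\Pr[b=1]=\frac32-F(p)$, where
$$F(p)=\sum_{i=1}^d\Bigl(\frac{p_i}{1+p_i}+\frac{p_i^2}2\Bigr).$$
Choose $p$ minimizing $F$ over the compact set of all probability vectors of length $d$, with zero entries allowed. Two entries with sum $s$ and product $t$ contribute
$$2-\frac{2+s}{1+s+t}+\frac{s^2}2-t$$
to $F$. For fixed $s$, this is a strictly concave function of $t$, and $t$ can take any value in $[0,s^2/4]$. At a minimum $t$ must therefore be an endpoint, so either one of the two entries is zero or they are equal.

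It follows that $p$ is uniform on some number $k\ge1$ of types, and
$$F(p)=\frac k{k+1}+\frac1{2k}=\frac{11}{12}+\frac{(k-2)(k-3)}{12k(k+1)}.$$
Since $k$ is an integer, this is at least $\frac{11}{12}$, with equality for $k=2$ and $k=3$. ∎

## 5 Going Beyond the Infinite Population

In the finite ROM, the bound $2-\sqrt2$ can fail for short inputs. If $x<y$, the orders $xxy$, $xyx$ and $yxx$ produce the bits 1, 0 and 1, so $\Pr[b=1]=\frac23$. However, identity (1) holds for every arrival order, and the proof of Theorem 1 carries over with a small error term.

**Theorem 3.** *For a uniformly random ordering of any multiset of $N$ items, not all identical, the bit returned by COMBINE satisfies*
$$\frac12\le\Pr[b=1]\le\frac7{12}+\frac3{2N}.$$
*In particular, $\Pr[b=1]<2-\sqrt2$ whenever $N\ge612$.*

**Proof.** Define $A$, $B$, $\alpha$ and $u$ as before. Condition on $I_1$, and let $m=\alpha N\le N-1$ be the number of items of its type.

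Let $2\le k<N$. Exchanging the items in positions $k$ and $k+1$ is a bijection from the orders with $T=k+1$ to the orders with $T=k$ and $I_{k+1}=I_1$. If $T=k$ is possible, then given this event, $I_{k+1}=I_1$ has probability
$$\frac{m+1-k}{N-k}\le\frac{m+1}N=\alpha+\frac1N\le1 .$$
Consequently,
$$\Pr[T=k+1\mid I_1]\le\Bigl(\alpha+\frac1N\Bigr)\Pr[T=k\mid I_1]. \tag{4}$$
This also holds for $k\ge N$, where the left side is zero.

For the lower bound, sum (4) over odd $k\ge3$ and average over $I_1$. Since $\alpha+\frac1N\le1$, we get
$$\Pr[b=0,\ T\ge3]\le\Pr[b=1,\ T\ge3].$$
When $T=2$ the two outputs are equally likely by symmetry. Hence $\Pr[b=1]\ge\frac12$.

For the upper bound, sum (4) over even $k$. This gives $1-\Pr[A\mid I_1]\le(\alpha+\frac1N)\Pr[A\mid I_1]$, and so
$$\Pr[A\mid I_1]\ge\frac1{u+1/N}\ge\frac1u-\frac1N .$$
Also, $\Pr[I_2=I_1\mid I_1]=\frac{m-1}{N-1}\ge\alpha-\frac1N$. The first equality in (2) still holds, so $\Pr[B]\ge\mathbb E[u/2]-\frac1{2N}$. By (1),
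$$\Pr[b=1]\le2-\mathbb E\Bigl[\frac1u+\frac u2\Bigr]+\frac3{2N}.$$
The variable $u$ has the same distribution as in the infinite population with the same frequencies. By (3) and Theorem 2, the right side is therefore at most $\frac7{12}+\frac3{2N}$.

For $N\ge612$, this is at most $\frac7{12}+\frac1{408}=2-\frac{577}{408}$, which is less than $2-\sqrt2$ because $577^2=2\cdot408^2+1$. ∎

## 6 Conclusions

Writing the output of COMBINE in terms of two events reduces the infinite-population bias bound to the inequality $\frac1u+\frac u2\ge\sqrt2$. The same identity leads to the exact constant $\frac7{12}$ in that model. It also establishes the bound $2-\sqrt2$ in the finite ROM for inputs of at least 612 items, not all identical. We have not tried to optimize this threshold.

Theorem 2 concerns one particular process. We leave open how close to fair the bit can be made by an arbitrary deterministic process that must answer by time $T$.
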